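# Reshuffling vs Fixed Ordering without Memory: Sharp Rates for Smooth Local Update Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Niu showed that random reshuffling (RR) brings the squared gradient norm of a nonconvex sum down to $O(T^{-2/3})$ in $T$ epochs, if the $n$ components have bounded, Lipschitz gradients and Lipschitz Hessians. This report determines how far the rate can be improved by changing the step taken on each component.

We keep Niu's algorithm, with its preset stepsizes of order at most $1/n$ and its stepsize-weighted random output. We replace the component gradient by an arbitrary *memoryless rule*. This is a fixed, deterministic, translation-invariant map that reads the gradient field of the current component near the current point and returns a direction as regular as a gradient. Over all such rules and stepsize schedules, and for $n$ at least a constant, the best worst-case rate is
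$$\Theta\big(T^{-1}+n^{-1/4}T^{-3/4}\big)\ \text{ for RR},\qquad \Theta\big(T^{-2/3}\big)\ \text{ for a fixed order}.$$
The lower bounds hold in every dimension, even for convex components. The RR rate is attained by a gradient step on the Moreau envelope of each component, with envelope parameter equal to half the stepsize. Plain RR with its best constant stepsize $\gamma\le 1/(16n)$ is optimal in this class exactly when $T=O(n^5)$.

## 1 Introduction

Our problem is the finite sum
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
with smooth and possibly nonconvex components. Incremental methods for (1) visit every component once per epoch. The incremental gradient method (IG) always uses the same order, and random reshuffling (RR) draws a new uniform order for each epoch.

Using the Moreau envelope of $f$ as a potential, Niu [1] proved the rate $O(T^{-2/3})$ for RR under Lipschitz Hessians, and asked whether its dependence on $n$ can be improved. We find the exact dependence on $n$ and $T$. We do so both for the gradient step and for the best step in a large nonparametric class.

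### 1.1 Overview of Methods without Memory

The report [1] separates methods that discard each gradient from methods that store gradients. With a single extra vector, one can add up the full gradient during an epoch and obtain the rate $O(1/T)$ of gradient descent.

Without storage there are still many choices. A method may take a proximal step, an extragradient or Runge–Kutta step, several steps on the same component, or a smoothed or softly normalized step. A lower bound for the gradient step says nothing about these. Our lower bound therefore assumes no formula for the step. It does not even assume that the step approximates a gradient step.

## 2 Comparison of the Ordering Techniques

| Step on each component | IG | RR |
|---|---|---|
| gradient, earlier upper bounds¹ | $O(T^{-2/3})$ | $O(T^{-1}+n^{-1/3}T^{-2/3})$ |
| gradient or proximal² | $\Theta(T^{-2/3})$ | $\Theta(T^{-1}+n^{-1/4}T^{-3/4}+(nT)^{-2/3})$ |
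| best memoryless rule³ | $\Theta(T^{-2/3})$ | $\Theta(T^{-1}+n^{-1/4}T^{-3/4})$ |

Table 1: Worst-case expected squared gradient norm of the sampled output after $T$ epochs.

¹ From [2, 3]. These bounds do not need Lipschitz Hessians.

² With the best constant stepsize $\gamma\le 1/(16n)$. See Section 6.2.

³ With the best schedule $\gamma_t\le1/n$. The class is defined in Section 4.

With gradient steps, the two orderings have the same asymptotic exponent in $T$. Once the step is optimized, RR gains an exponent and IG does not.

## 3 Earlier Work on Random Reshuffling

### 3.1 Summary of Convergence Rates

For a constant stepsize $\gamma=O(1/n)$, the theorem of [1] gives an error of order $(n\gamma T)^{-1}+\gamma^2+n^3\gamma^3$. Mishchenko, Khaled and Richtárik [2] and Nguyen et al. [3] later obtained the first row of Table 1.

Safran and Shamir [4] proved lower bounds for RR and IG on strongly convex quadratics, and Cha, Lee and Yun [5] treated wider convex classes. Li [6] found the error terms $\gamma^2$ and $n^2\gamma^3$ for strongly convex sums with a Lipschitz Hessian. The nonconvex lower bounds of Drori and Shamir [7] concern independent noise.

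The recent survey [8] lists no lower bound specific to RR on smooth nonconvex sums. It also stresses that each lower bound it collects concerns a specified method.

The closest impossibility result in spirit is Ryu's theorem [9]: for three monotone operators, no frugal, unconditionally convergent resolvent splitting exists without lifting. That theorem concerns exact convergence of linear combinations of resolvents. Ours gives sharp rates for nonlinear rules.

### 3.2 Review of Proof Techniques

Our upper bound uses the Hessian expansion of an epoch from HaoChen and Sra [10] and [1], together with the variance formula for sampling without replacement [2].

The first-order bias in this expansion is the implicit regularizer of Smith et al. [11]. It has been removed by extrapolating between two runs [12], and second-order matching of an epoch has been used for minimax problems [13]. The step that removes it here is classical. It is the implicit midpoint rule, or equivalently the reflection of Peaceman–Rachford splitting [14].

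Our hard instances also have familiar shapes: long ramps as in [7], and curvature combined with opposing linear terms as in [4]. The new part is the analysis of an unknown rule on these instances.

## 4 Memoryless Rules and Moreau Envelope

### 4.1 Problem and Assumptions

We normalize the constants of [1] to one. Each component $g=f_i$ is twice continuously differentiable and satisfies:

**(A1) Smoothness:** $\|\nabla^2g\|\le1$.

**(A2) Lipschitz Hessian:** $\nabla^2 g$ is $1$-Lipschitz.

**(A3) Bounded gradients:** $\|\nabla g\|\le1$.

An *instance* is a list of $n$ such components and a point $x^0$ with $f(x^0)-\inf f\le1$.

Fix $K\ge1$. A *memoryless rule* assigns to each such $g$ a vector field $V[g]:\mathbb R^d\to\mathbb R^d$ with two properties.

**(R1) Locality and translation invariance:** if $\nabla g(x+y)=\nabla\tilde g(\tilde x+y)$ for all $\|y\|\le K$, then $V[g](x)=V[\tilde g](\tilde x)$.

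**(R2) Regularity:** $V[g]$ is $C^1$, $\|V[g]\|\le K$, $\|DV[g]\|\le K$, and $DV[g]$ is $K$-Lipschitz.

Thus (R2) asks of $V[g]$ what (A1)–(A3) ask of $\nabla g$. The rule may be tuned to $n$, $d$, $T$ and the stepsizes. It may use unlimited computation, and it need not depend continuously on $g$.

### 4.2 Algorithm M

> **Input:** $x^0$, a rule $V$, and deterministic stepsizes $\gamma_0,\dots,\gamma_{T-1}\in(0,1/n]$.
>
> **Epoch** $t=0,\dots,T-1$: let $\sigma_t$ be the identity (IG) or an independent uniform permutation (RR). Set $x_0^t=x^t$ and
> $$x_k^t=x_{k-1}^t-\gamma_t\,V[f_{\sigma_t(k)}](x_{k-1}^t),\quad k=1,\dots,n,\qquad x^{t+1}=x_n^t.$$
> **Output:** $x^{T^*}$, where $T^*$ is drawn independently with $\mathbb P(T^*=t)\propto\gamma_t$.

With $V[g]=\nabla g$ and random orders, this is Algorithm RR of [1]. The worst-case error is
$$\mathcal E:=\sup_{\text{instances}}\mathbb E\|\nabla f(x^{T^*})\|^2 .$$

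### 4.3 Envelope Steps

For $0<\lambda<1$, the Moreau envelope is $e_\lambda g(x)=\min_y\{g(y)+\|y-x\|^2/(2\lambda)\}$. Put $e_0g=g$. The gradient $v=\nabla e_\lambda g(x)$ is the unique solution of
$$v=\nabla g(x-\lambda v).\tag{2}$$
In particular, $\|\nabla f-\nabla e_{1/4}f\|\le\frac14\|\nabla e_{1/4}f\|$ at every point. All our bounds therefore also hold, up to constants, for the stationarity measure $\|\nabla e_{1/4}f\|^2$ of [1].

For $0\le\lambda\le\gamma\le1/(16n)$ with $\gamma>0$, the *envelope step* is
$$x\mapsto x-\gamma\nabla e_\lambda f_i(x).\tag{3}$$
It is the gradient step for $\lambda=0$ and the proximal step for $\lambda=\gamma$. For $\lambda=\gamma/2$ it is the reflection $2\,\mathrm{prox}_{\lambda f_i}(x)-x$.

The step (3) is a case of Algorithm M, with $V[g]=\frac12\nabla e_\lambda g$, stepsize $2\gamma$ and $K=1$. Indeed, (2) gives (R1). It also gives $\nabla^2e_\lambda g=H(I+\lambda H)^{-1}$ with $H=\nabla^2g(x-\lambda v)$. This matrix has norm at most $(1-\lambda)^{-1}$ and Lipschitz constant at most $(1-\lambda)^{-3}\le2$, which gives (R2).

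## 5 Lower Bounds for Memoryless Rules

### 5.1 Motivation

When the rule visits a linear component, it cannot tell which instance it is in. To cross a long ramp in time, it must make sizable moves on linear components. It then makes the same moves near the bottom of a well, where they displace the points at which the curved components are evaluated.

The rule must also pull the iterate toward the bottom of the well. We show that this pull turns the displacements into a bias under IG and into variance under RR.

### 5.2 Lower Bound Analysis

**Theorem 1.** Let $K\ge1$, $n\ge3K$, $d\ge1$ and $T\ge1$. There is $c>0$, depending only on $K$, such that Algorithm M with any rule satisfying (R1)–(R2) and any stepsizes in $(0,1/n]$ has
$$\mathcal E\ge c\,T^{-2/3}\quad\text{under IG},\qquad \mathcal E\ge c\,\big(T^{-1}+n^{-1/4}T^{-3/4}\big)\quad\text{under RR}.$$
This remains true if the supremum in $\mathcal E$ is restricted to convex components.

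**Proof.** It suffices to treat $d=1$. If $g$ depends only on the first coordinate, then so does $V[g]$ by (R1), and the first coordinate of $V[g]$ defines a one-dimensional rule. All components used below are convex.

Constants $c,C>0$ depend only on $K$ and may change from line to line. Fix any $\varepsilon>\sqrt{\mathcal E}$. It is enough to prove the bounds for $\varepsilon^2$. We may assume that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(K)$ is small and is chosen last. Put
$$\theta_t=n\gamma_t\in(0,1],\qquad S=\sum_{t<T}\theta_t\le T,\qquad \ell=10\varepsilon,\qquad \eta=\frac1{8K},$$
$$m=\lfloor n/3\rfloor,\qquad \alpha=m/n\in[\tfrac15,\tfrac13],\qquad \beta=1-2\alpha\in[\tfrac13,\tfrac35].$$

Since $K/n\le1/3$, every step of the algorithm is an increasing map of $\mathbb R$. By (R1), the field assigned to the linear function $x\mapsto ax$ is a constant, which we call $u(a)$.

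**(a) Ramps force a minimum speed.** For $a_1,a_2,a_3\in[-\eta,\eta]$, let
$$s=\alpha a_1+\alpha a_2+\beta a_3,\qquad w=\alpha u(a_1)+\alpha u(a_2)+\beta u(a_3).$$
We claim that
$$|s|\ge\varepsilon\quad\Longrightarrow\quad sw\ge\frac1{2S}.\tag{4}$$

Let $s>0$; the case $s<0$ uses the mirror image of the construction. Let $\chi$ be a nondecreasing $C^1$ function that is $0$ on $(-\infty,0]$ and $1$ on $[2,\infty)$, with $\chi'$ bounded by $1$ and $1$-Lipschitz. Two quadratic pieces give such a function.

Take $m$, $m$ and $n-2m$ components with derivatives $a_j-s+s\chi(x+1/s)$, for $j=1,2,3$ respectively. Then $f'(x)=s\chi(x+1/s)$, so $x^0=0$ gives an instance.

The components are linear on $[2-1/s,\infty)$. An epoch travels at most $K$, and the rule looks at most $K$ further. Since $1/(2s)\ge4K\ge2+2K$, an epoch that starts at $x^t\ge-1/(2s)$ ends at $x^t-\theta_tw$, whatever its order.

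If $w<1/(2sS)$, induction gives $x^t\ge-1/(2s)$ for all $t\le T$. Then $f'(x^t)=s\ge\varepsilon$ for all these $t$, contradicting $\mathcal E<\varepsilon^2$. This proves (4).

**(b) On linear components, the rule is comparable to a gradient step.** Let $J=[-\eta/4,\eta/4]$. For $a,a',b,b'\in J$, we have
$$a-a'\ge b-b'+\ell\quad\Longrightarrow\quad u(a)-u(a')\ge u(b)-u(b')+\frac1{\varepsilon S}.\tag{5}$$
To see this, choose $a_3$ so that the triple $(a',b,a_3)$ has $s=-\varepsilon$. Then $|a_3|\le\eta/2+3\varepsilon\le\eta$, and the triple $(a,b',a_3)$ has $s\ge\varepsilon$. By (4), the first triple has $w\le-1/(2\varepsilon S)$ and the second has $w>0$. Subtracting and dividing by $\alpha$ gives (5).

Define the *gain* of the rule by $h:=(u(2\ell)-u(0))/\ell$. Comparing increments with the one over $[0,2\ell]$ in (5), we find that

- $h\ell\ge1/(\varepsilon S)$;
- $|u(b)-u(b')|\le h\ell$ if $|b-b'|\le\ell$;
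- $u(a)-u(a')\ge h\ell$ if $a-a'\ge3\ell$.

Also $u(-\varepsilon)<0<u(\varepsilon)$ by (4), so $|u(0)|\le h\ell$. Subdividing intervals now gives, on $J$,
$$|u(a)|\le h(|a|+2\ell),\qquad u(a)-u(a')\ge\frac h6(a-a')\quad\text{if }a-a'\ge3\ell.\tag{6}$$
Apply the second inequality to the endpoints of $J$ and use $|u|\le K$. Together with the first item above, this gives
$$hS\ge\frac1{10\,\varepsilon^2},\qquad h\le192K^2.\tag{7}$$

In particular $\varepsilon^2\ge c/T$. The rest of the proof establishes
$$\varepsilon\ge c\,\frac{hS}{T}\quad\text{under IG},\qquad \varepsilon^2\ge\frac cn\Big(\frac{hS}{T}\Big)^3\quad\text{under RR}.\tag{8}$$
By (7), these imply $\varepsilon^3\ge c/T$ and $\varepsilon^8\ge c/(nT^3)$ respectively, and hence the theorem.

**(c) Wells.** Let $r\in(0,\eta/10]$ be a small number depending only on $K$, to be fixed in (d). Since $\varepsilon_0$ is chosen last, we may assume $\ell\le r/6$. If $\ell>hr$, then (8) follows at once from $S\le T$ and $h\le C$. So we also assume $\ell\le hr$.

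Let $q=\log\cosh$ and $\psi=V[q]$. For $|z|\le r$, put
$$a_z=-\frac{\beta}{2\alpha}\tanh z+r,\qquad b_z=-\frac{\beta}{2\alpha}\tanh z-r .$$
The *well at $z$* consists of $m$ copies of $a_zx$, $m$ copies of $b_zx$ and $n-2m$ copies of $q$. Both slopes are at most $5r/2$ in absolute value, so (6) gives $|u(a_z)|,|u(b_z)|\le3hr$. Moreover,
$$f'(x)=\beta(\tanh x-\tanh z),\qquad |f'(x)|\ge\tfrac19\min\{|x-z|,1\}.\tag{9}$$
Every starting point within distance $1$ of $z$ gives an instance.

Write $F=F_{\theta,\sigma}$ for the map of one epoch on this well, with stepsize $\theta/n$ and order $\sigma$. Here $\theta\in(0,1]$ and $\sigma$ are arbitrary. We have the following *return property*.

> For each $x\in[z+\ell,z+1]$, some $(\theta,\sigma)$ satisfies $F(x)<x$. For each $x\in[z-1,z-\ell]$, some $(\theta,\sigma)$ satisfies $F(x)>x$.

If the first statement failed at $x$, monotonicity would keep all outer iterates of the run from $x$ in $[x,\infty)$. There $f'>\varepsilon$ by (9), a contradiction. The second statement is symmetric.

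**(d) One of the wells has a restoring force of order at least $h$.** In this part, $C_1,\dots,C_4$ depend on $K$ but not on $r$.

We first bound $\psi(z)$ for $|z|\le r$. Let $Q$ be the $(n-2m)$-fold iterate of $x\mapsto x-\theta\psi(x)/n$. Deleting the linear steps from an epoch one at a time shows that
$$|F(x)-Q(x)|\le3e^K\theta hr.$$
By the mean value theorem, each step of $Q$ multiplies the value of $\psi$ by a factor of at least $1-K/n\ge e^{-2K/n}$. Hence $x-Q(x)=\omega\theta\psi(x)$ for some $\omega\ge e^{-2K}/3$.

The return property now gives $\psi(z+\ell)\ge-9e^{3K}hr$ and $\psi(z-\ell)\le9e^{3K}hr$. Since $\psi$ is $K$-Lipschitz and $\ell\le hr$,
$$|\psi(z)|\le C_1hr,\qquad C_1=9e^{3K}+K.$$
Every step therefore satisfies $|x_k-z|\le(1+K/n)|x_{k-1}-z|+C_1hr/n$. So all inner iterates of an epoch from $x$ obey
$$|x_k-z|\le e^K\big(|x-z|+C_1hr\big).\tag{10}$$

Next we bound the slope of $\psi$ from below. Define
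$$\kappa=\max_{[-r,r]}|\psi'|\le K,\qquad W(z)=\alpha u(a_z)+\alpha u(b_z)+\beta\psi(z).$$
If $|x-z|\le\ell$, then by (10) the epoch stays within $C_2hr$ of $z$. In that range $|\psi'|\le\kappa+KC_2hr$. Adding up the steps gives
$$|x-F(x)-\theta W(z)|\le\theta\zeta,\qquad \zeta:=C_2hr\,(\kappa+KC_2hr).$$
By the return property at $z\pm\ell$, it follows that
$$|W(z)|\le\zeta,\qquad |F(z)-z|\le2\theta\zeta\quad\text{for all }\theta,\sigma.\tag{11}$$

When $z$ moves from $r$ to $-r$, both slopes increase by $(\beta/\alpha)\tanh r\ge r/2\ge3\ell$. By (6) and (11),
$$2\zeta\ge W(-r)-W(r)\ge\frac{hr}{30}-2\kappa r .$$
Dividing by $r$, we get $h/30\le2\kappa+2C_2h\kappa+2KC_2^2h^2r$. Since $h\le192K^2$, the last term is at most $h/60$ for small $r$. Therefore
$$h\le C_3\kappa,\qquad \zeta\le C_4r\kappa^2.\tag{12}$$

From now on, fix $z\in[-r,r]$ with $|\psi'(z)|=\kappa$, and put
$$I=\Big[z-\frac\kappa{2K},\,z+\frac\kappa{2K}\Big],\qquad \rho=\frac{\kappa}{4Ke^K},\qquad I_0=[z-\rho,z+\rho].$$
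By (R2), $\psi'$ has constant sign on $I$, and $\kappa/2\le|\psi'|\le3\kappa/2$ there. By (12), we can fix $r=r(K)$ so small that
$$\ell\le C_1hr\le\rho,\qquad 2\zeta\le e^{-K}\kappa\rho/6 .$$
By (10), every epoch from $I_0$ stays in $I$. On $I_0$, the derivative $F'$ is thus a product of at least $n/3$ factors $1-\theta\psi'(y)/n$ with $y\in I$.

Suppose that $\psi'<0$ on $I$. Then $F'\ge1+\theta\kappa/6$ on $I_0$, and (11) gives $F(z+\rho)\ge z+\rho$ for all $\theta,\sigma$. This contradicts the return property.

Hence $\psi'>0$ on $I$, and on $I_0$ we have
$$e^{-3\theta\kappa}\le F'\le e^{-\theta\kappa/6}\le1-e^{-K}\theta\kappa/6 .\tag{13}$$
Together with (11), this gives $F(I_0)\subset I_0$. Every run from $x^0=z$ therefore keeps its outer iterates in $I_0$ and its inner iterates in $I$. By (9), such a run satisfies
$$\mathbb E(x^{T^*}-z)^2\le81\varepsilon^2.\tag{14}$$

**(e) Exchanging two linear components.** Consider an epoch from $I_0$ in which a copy of $a_zx$ precedes a copy of $b_zx$, with $N$ copies of $q$ between them. We claim that
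$$\text{exchanging the two lowers the endpoint by at least }\ c\,\theta^2h\kappa N/n^2.\tag{15}$$

After the first of the two positions, the exchanged run exceeds the original by
$$\delta=\frac\theta n\big(u(a_z)-u(b_z)\big)\ge\frac{\theta hr}{3n},$$
where we used (6). The steps in between multiply this difference by some $P\in(0,e^{-\theta\kappa N/(2n)}]$. After the second position, the difference is $-\delta(1-P)$, and $1-P\ge c\theta\kappa N/n$. The remaining steps multiply it by a factor of at least $e^{-3K}$. This proves (15).

**(f) Accumulation over the epochs.** Suppose that numbers $y_t\ge0$ satisfy
$$y_{t+1}\ge e^{-6\kappa\theta_t}y_t+A\theta_t^p,\qquad A>0,\quad p\in\{2,4\}.\tag{16}$$
We show that
$$\mathbb E\,y_{T^*}\ge c\,\frac A\kappa\Big(\frac ST\Big)^{p-1}.\tag{17}$$

Let $S_j=\sum_{j<t<T}\theta_t$. Unrolling (16) and comparing a left Riemann sum with its integral gives
$$\sum_{t<T}\theta_ty_t\ge A\sum_{j<T}\theta_j^p\sum_{j<t<T}\theta_te^{-6\kappa(\theta_{j+1}+\dots+\theta_{t-1})}\ge A\sum_{j<T}\theta_j^p\int_0^{S_j}e^{-6\kappa v}\,dv.$$
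The integral is at least $1/(7\kappa)$ whenever $S_j\ge1/\kappa$.

The indices with $S_j<1/\kappa$ have total weight $\sum\theta_j\le1+1/\kappa\le2K/\kappa$. This is at most $S/2$, since $\kappa S\ge c/\varepsilon^2$ by (7) and (12). By Jensen's inequality, the other indices satisfy $\sum\theta_j^p\ge(S/2)^p/T^{p-1}$. Dividing by $S$ gives (17).

**(g) Fixed order.** List the components of the well in blocks as $(a_zx,\,q,\,b_zx)$, and then as $(b_zx,\,q,\,a_zx)$. Let $x^t$ and $\tilde x^t$ be the runs from $z$ on these two instances.

The second list arises from the first by $m$ exchanges, each with $N=n-2m$. By (13) and (15), the difference $y_t=x^t-\tilde x^t$ is nonnegative and satisfies (16) with $p=2$ and $A=ch\kappa$. Both runs obey (14), so (17) gives
$$18\varepsilon\ge\mathbb E\,y_{T^*}\ge c\,hS/T .$$
This is the first half of (8).

**(h) Random reshuffling.** Match the $m$ copies of $a_zx$ with the $m$ copies of $b_zx$. In a uniform permutation, condition on the positions of the copies of $q$ and on the unordered positions of each matched pair. The orientations of the pairs are then independent uniform signs $\xi_1,\dots,\xi_m$, where $\xi_j=1$ means that $a_zx$ comes first.

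Let $N_j$ be the number of copies of $q$ between the members of pair $j$, and fix $x\in I_0$. By (15), the conditional expectation of $\xi_jF(x)$ is at least $c\theta^2h\kappa N_j/n^2$. Also $\mathbb EN_j=(n-2m)/3\ge n/9$. Bessel's inequality for the orthonormal system $1,\xi_1,\dots,\xi_m$ gives
$$\operatorname{Var}_\sigma F_{\theta,\sigma}(x)\ge\sum_{j=1}^m\mathbb E\Big(\frac{c\theta^2h\kappa N_j}{n^2}\Big)^2\ge\frac{c\,\theta^4h^2\kappa^2}{n}.$$

By (13), the mean map $\mathbb E_\sigma F_{\theta,\sigma}$ has slope at least $e^{-3\theta\kappa}$ on $I_0$. It therefore multiplies the variance of an $I_0$-valued random variable by at least $e^{-6\theta\kappa}$.

By the law of total variance, $y_t=\operatorname{Var}(x^t)$ for the run from $z$ satisfies (16) with $p=4$ and $A=ch^2\kappa^2/n$. Now (14), (17) and (12) give
$$81\varepsilon^2\ge\mathbb E\,y_{T^*}\ge\frac{c\,h^2\kappa}{n}\Big(\frac ST\Big)^3\ge\frac cn\Big(\frac{hS}{T}\Big)^3 .$$
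This is the second half of (8). ∎

**Remark.** For a constant stepsize, Theorem 1 also holds with the last iterate $x^T$ as output. Only (f) changes, since (16) then directly gives $y_T\ge A\theta^{p-1}\int_0^Se^{-6\kappa v}\,dv$.

## 6 RR on Moreau Envelopes

This section determines the worst-case error of the envelope step for all admissible parameters. It shows that Theorem 1 is sharp.

### 6.1 Convergence Analysis

**Theorem 2.** Let $n\ge3$, $d\ge1$, $T\ge1$, $0<\gamma\le1/(16n)$ and $0\le\lambda\le\gamma$. Under (A1)–(A3), RR with the step (3) has
$$\mathcal E=\Theta\Big(\min\Big\{1,\ \frac1{n\gamma T}+(\gamma-2\lambda)^2+n^2\gamma^3\Big\}\Big),$$
with absolute constants.

**Proof.** Put $\theta=n\gamma\le1/16$. Consider an epoch from $x$, with inner iterates $x_k$. Let $g_i,H_i$ be the gradient and Hessian of $f_i$ at $x$, and let $g,H$ be those of $f$.

By (2), step $k$ uses $v_k=\nabla f_{\sigma(k)}(p_k)$, where $p_k=x_{k-1}-\lambda v_k$. Define
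$$R=\sum_{k=1}^n(v_k-g_{\sigma(k)}),\qquad s_k=\gamma\sum_{j<k}g_{\sigma(j)}+\lambda g_{\sigma(k)}.$$
The epoch ends at $x^+=x-\theta(g+R/n)$. We write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

**(a) Size of the error.** Sampling without replacement gives $\mathbb E\|\sum_{j\le k}(g_{\sigma(j)}-g)\|^2\le k(n-k)/(n-1)\le n$. Hence
$$\|s_k\|_{L^2}\le D:=\theta\|g\|+2\theta/\sqrt n\le3\theta .$$
By (A1), $\|p_k-x+s_k\|\le\gamma\sum_{j\le k}\|p_j-x\|$. So $M=\max_k\|p_k-x\|_{L^2}$ satisfies $M\le D+\theta M$. It follows that
$$M\le2D,\qquad \|p_k-x+s_k\|_{L^2}\le2\theta D,\qquad \|R/n\|_{L^2}\le2D.\tag{18}$$

**(b) Mean of the error.** By (A1), (A2) and (18),
$$\mathbb E\|v_k-g_{\sigma(k)}+H_{\sigma(k)}s_k\|\le2\theta D+2D^2\le8\theta D.$$
Each index precedes any other with probability $1/2$. Therefore
$$\mathbb E\sum_kH_{\sigma(k)}s_k=\frac\gamma2\sum_{i\ne j}H_ig_j+\lambda\sum_iH_ig_i=\frac{\gamma n^2}2Hg+\Big(\lambda-\frac\gamma2\Big)\sum_iH_ig_i .$$
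The last term is the bias that $\lambda=\gamma/2$ removes. Since $\theta/2+8\theta^2\le\theta$, we obtain
$$\|\mathbb ER/n\|\le\theta\|g\|+B,\qquad B:=|\lambda-\gamma/2|+16\theta^2/\sqrt n.\tag{19}$$

**(c) Descent.** By (18), $\frac12\mathbb E\|g+R/n\|^2\le2\|g\|^2+16\theta^2/n$. Smoothness, (19) and $\|g\|B\le\frac14\|g\|^2+B^2$ then give
$$\mathbb Ef(x^+)\le f(x)-\theta\big(\tfrac34-3\theta\big)\|g\|^2+\theta B^2+\frac{16\theta^4}n .$$
We have $\frac34-3\theta\ge\frac12$. Summing over the epochs yields
$$\mathcal E\le\frac2{\theta T}+2B^2+\frac{32\theta^3}{n}\le\frac2{n\gamma T}+(\gamma-2\lambda)^2+96\,n^2\gamma^3 .$$
Also $\mathcal E\le1$ by (A3). This proves the upper bound.

**(d) The first and third terms are necessary.** In the representation of Section 4.3 we have $K=1$, $u(a)=a/2$, $h=1$ and $S=2n\gamma T$. So (7) and (8) give
$$\mathcal E\ge c\min\{1,(n\gamma T)^{-1}+n^2\gamma^3\}.$$

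**(e) The second term is necessary.** Let $\gamma\ne2\lambda$, and again take $d=1$. Fix a smooth compactly supported function $\phi$ with $|\phi|,|\phi'|,|\phi''|\le1/2$ and $\phi(x)=\nu x$ on $[-2,2]$, where $\nu>0$ is an absolute constant. Put
$$s=\frac{\nu^2|\gamma-2\lambda|}{18},\qquad y=\frac{\nu^2\gamma(\gamma-2\lambda)}{1-\lambda^2\nu^2},\qquad \Pi=(1-y)^{\lfloor n/2\rfloor}.$$
Since $n|y|\le1$, we have $|\Pi-1|\ge n|y|/6\ge3\theta s$.

Choose $x^0\in\{-1,1\}$ with $(\Pi-1)x^0>0$, and let
$$f_i'(x)=s\,\chi(x-x^0+1/s)+\tau_i\phi(x).$$
Here $\chi$ is as in the proof of Theorem 1. The numbers $\tau_i$ take each of the values $\pm1$ exactly $\lfloor n/2\rfloor$ times, with one zero if $n$ is odd. This is an instance, and $f'=s$ on $[-2,\infty)$.

An epoch from $x^0$ evaluates gradients only in $[-2,2]$. There, by (2), each step is the affine map
$$x\mapsto\frac{1-(\gamma-\lambda)\tau_i\nu}{1+\lambda\tau_i\nu}\,x-\frac{\gamma s}{1+\lambda\tau_i\nu}.$$
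The multipliers lie in $(0,1+2\gamma]$ and have product $\Pi$. In any order, the epoch therefore ends at a point no smaller than
$$\Pi x^0-2e^{2\theta}\theta s\ge\Pi x^0-3\theta s\ge x^0.$$
By monotonicity, $x^t\ge x^0$ for all $t$. Hence $\mathcal E\ge s^2$. ∎

### 6.2 Convergence Rate

**The best rule under RR.** Take
$$\gamma=\frac1{16n}\min\{1,(n/T)^{1/4}\},\qquad \lambda=\gamma/2.$$
Theorem 2 gives $\mathcal E=O(T^{-1}+n^{-1/4}T^{-3/4})$, which matches Theorem 1.

**Gradient and proximal steps under RR.** For $\lambda=0$ or $\lambda=\gamma$, the middle term of Theorem 2 is $\gamma^2$. So the term $n^3\gamma^3$ of [1] improves to $n^2\gamma^3$ and no further, while its other two terms are tight. Minimizing over $\gamma\le1/(16n)$ gives
$$\Theta\big(T^{-1}+n^{-1/4}T^{-3/4}+(nT)^{-2/3}\big).$$
This answers the question of [1] on the dependence on $n$ in that stepsize range. The last term exceeds the second exactly when $T>n^5$. Up to that horizon, no rule or schedule in Algorithm M beats plain RR by more than a constant factor.

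**Fixed order.** In any order, the step (3) has $\|p_k-x\|\le\theta$, and so $\|R/n\|\le\theta$. Smoothness gives the standard estimate $f(x^+)\le f(x)-\frac\theta2\|g\|^2+\frac{\theta^3}2$. Thus $\mathcal E\le2/(\theta T)+\theta^2$. The choice $\theta=T^{-1/3}/16$ matches Theorem 1 and completes Table 1.

### 6.3 Further Discussions

The dependence on $n$ in Theorem 1 is for fixed $K$, that is, for steps of order at most $1/n$ as in [1]. Taking $K=n/3$ covers gradient steps of size up to $1/3$. The exponents in $T$ are then unchanged, but the constant depends on $n$.

The theorem does not cover averaged or adaptively selected outputs, or the last iterate of a varying schedule. It does not cover rules that are randomized or nonsmooth, that read function values, or that change between epochs by more than a scalar factor. It also says nothing about with-replacement sampling or correlated orders, such as a permutation followed by its reverse. We leave the best memoryless rates for those orderings open.
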